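# Short Proofs of the Asymptotic Approximations to the Squared Estimation Error in Misspecified Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onatski (2015) approximates the squared error of the principal components estimator of the common component when the number of factors may be misspecified. We give short proofs of his approximations, for both strong and weak factors, under his assumptions. For strong factors, the two equations defining a pair of singular vectors replace second-order perturbation theory and give a smaller remainder. For weak factors, a convexity inequality recovers the loss from eigenvalue limits, so that no eigenvector asymptotics are needed. We also prove the eigenvalue limits. The only random matrix result that we quote concerns the spectrum of the idiosyncratic terms alone.

JEL codes: C38, C52

Key words: factor model, misspecification, principal components, weak factors, convexity.

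## 1 Introduction

A researcher who extracts the common component of a large panel by principal components must decide how many components to keep. Keeping too few discards signal, and keeping too many adds noise. The main result of Onatski (2015), stated in his Propositions 1 and 2, measures both effects through the order $1/T$. His loss estimators and selection rules are built on it. This paper gives a simpler proof of both propositions.

The data form an $n\times T$ matrix

$$X=\Lambda F'+e, \tag{1}$$

where the $n\times r$ loadings $\Lambda$ and the $T\times r$ factors $F$ are non-random. The columns of $\hat F_{1:p}/\sqrt T$ are $p$ leading orthonormal eigenvectors of $X'X$, and $\hat\Lambda_{1:p}=X\hat F_{1:p}/T$. With $\|\cdot\|_F$ denoting the Frobenius norm, the loss is

$$L_p=\|\hat\Lambda_{1:p}\hat F_{1:p}'-\Lambda F'\|_F^2/(nT). \tag{2}$$

The integers $p$ and $r$ are fixed and may differ. All limits are taken as $n,T\to\infty$ with $n/T\to c\in(0,\infty)$.

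The original proofs first find the angles between the estimated and true factors, and between the estimated and true loadings. For strong factors, this takes Kato's (1980) expansions of eigenvalues and eigenprojections to second order, with bounds on the contour integrals in the remainders. For weak factors, the limits of the eigenvalues and of both sets of angles are imported from Theorem 1 of Onatski (2012). A further calculation shows that the resulting product collapses to the derivative of a single function.

The other derivations of the weak factors loss known to us also go through angles. They include Perry (2009), Shabalin and Nobel (2013), and Gavish and Donoho (2014) for white noise. For correlated noise, Donoho et al (2023) use the singular vector limits of Benaych-Georges and Nadakuditi (2012). They assume uniformly distributed signal directions, and handle undetectable factors through a condition on the edge of the noise spectrum. For factors of diverging strength, Bai and Ng (2020) give a short proof that $L_r=O_{\mathrm P}(1/T)$, and Liao et al (2026) obtain this rate for $p\ge r$. These bounds do not identify the $1/T$ term.

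Our weak factors argument computes no angles. The only part of the loss that involves eigenvectors is the slope of a supporting line to a convex function, namely the sum of the $p$ largest sample eigenvalues as a function of the scale of $\Lambda$. The eigenvalue limits therefore determine the loss. Detectable, undetectable and superfluous factors are all covered by the same inequality.

The tools are not new. Reading eigenvector information from the derivative of an eigenvalue is the Hellmann–Feynman principle, and using convexity to pass to the limit is known as Griffiths' (1964) lemma. The closest use that we know is Bandeira et al (2024, Theorem 2.9), for the top eigenvector of a spiked matrix. To find the eigenvalue limits, we use the $2r\times2r$ reduction of Benaych-Georges and Nadakuditi (2012), in the counting form known as the Birman–Schwinger principle. We combine it with the standard leave-one-out resolvent calculation (Bai and Silverstein, 2010). For strong factors, we follow Bai and Ng (2020) in working with the singular value decomposition of the data. Our contribution is the short route to the loss that these tools provide.

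Section 2 states the results and explains the arguments. Section 3 concludes. The Appendix contains the complete proofs.

## 2 Asymptotic approximation for the loss

Let $\mu_j(M)$ be the $j$-th largest eigenvalue of a symmetric matrix $M$, and let $\|\cdot\|$ be the Euclidean or spectral norm. Under all the assumptions below, $F'F/T=I_r$ and $\Lambda'\Lambda$ is diagonal. Put

$$\Theta=(\Lambda'\Lambda)^{1/2}=\operatorname{diag}(\theta_1,\dots,\theta_r),\qquad U=\Lambda\Theta^{-1},\qquad V=F/\sqrt T .$$

The columns $u_k$ of $U$ are orthonormal, as are the columns $v_k$ of $V$. Model (1) becomes

$$Y=S+W,\qquad\text{where } Y=X/\sqrt T,\quad S=U\Theta V',\quad W=e/\sqrt T .$$

Let $s_j$ be the $j$-th largest singular value of $Y$, with left and right singular vectors $\hat u_j$ and $\hat v_j$. Write $\mu_j=s_j^2=\mu_j(XX'/T)$. Since $\hat\Lambda_{1:p}\hat F_{1:p}'/\sqrt T=Y\sum_{j\le p}\hat v_j\hat v_j'$, expanding the square in (2) gives

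$$nL_p=\sum_{k=1}^r\theta_k^2+\sum_{j=1}^p(\mu_j-2\gamma_j),\qquad \gamma_j=\hat v_j'Y'S\hat v_j=s_j\hat u_j'S\hat v_j. \tag{3}$$

Both proofs start from this identity.

### 2.1 Strong factors asymptotics

The assumptions and their labels are those of Onatski (2015).

**A1** $F'F/T=I_r$ and $\Lambda'\Lambda/n=\operatorname{diag}(d_{1n},\dots,d_{rn})$, where $d_{1n}\ge\dots\ge d_{rn}>0$.

**A2** $d_{jn}\to d_j$ for each $j\le r$, where $d_1>\dots>d_r>0$.

**A3** (i) $\Pr(\operatorname{tr}[ee']/(nT)>\epsilon)\to1$ for some $\epsilon>0$; (ii) $\Lambda'eF/\sqrt{nT}=O_{\mathrm P}(1)$; (iii) $\mu_1(ee'/T)=O_{\mathrm P}(1)$.

**Proposition 1** *Let $P_{1:p}$ and $Q_{1:p}$ be the orthogonal projections on the spans of the first $p$ columns of $F$ and of $\Lambda$, respectively. Under A1–A3, $L_p=L_p^{(1)}+O_{\mathrm P}(T^{-3/2})$, where*

$$L_p^{(1)}=\begin{cases}\sum_{j=p+1}^r d_{jn}+\operatorname{tr}[eP_{1:p}e'+e'Q_{1:p}e]/(nT)&\text{if }p\le r,\\[2pt] L_r^{(1)}+\sum_{j=r+1}^p\mu_j/n&\text{if }p>r.\end{cases}$$

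This is Onatski's Proposition 1 with the remainder $o_{\mathrm P}(1/T)$ sharpened. Part (i) of A3 is not used.

The difficulty in (3) is that, for $j\le r$, the terms $\mu_j$ and $\gamma_j$ are of order $n$, while $\mu_j-2\gamma_j$ is needed up to $o_{\mathrm P}(1)$. We avoid expanding either term. Taking squared norms in $W\hat v_j=Y\hat v_j-S\hat v_j$ gives

$$\mu_j-2\gamma_j=\|W\hat v_j\|^2-\|S\hat v_j\|^2. \tag{4}$$

The right hand side can be evaluated directly from the equations $Y\hat v_j=s_j\hat u_j$ and $Y'\hat u_j=s_j\hat v_j$.

### 2.2 Weak factors asymptotics

The assumptions are again Onatski's.

**A1w** $F'F/T=I_r$ and $\Lambda'\Lambda=\operatorname{diag}(\delta_{1n},\dots,\delta_{rn})$, where $\delta_{1n}\ge\dots\ge\delta_{rn}>0$. Moreover, $\delta_{jn}\to\delta_j$, where $\delta_1>\dots>\delta_r>0$.

**A2w** $e=A_n\varepsilon B_T$, where the $n\times T$ matrix $\varepsilon$ has i.i.d. $N(0,\sigma^2)$ entries. The square matrices $A_n$ and $B_T$ are non-random and satisfy $\operatorname{tr}(A_nA_n')=n$, $\operatorname{tr}(B_T'B_T)=T$, $A_nA_n'\Lambda=\Lambda$ and $B_T'B_TF=F$.

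**A2w (nG)** $e=A_n\varepsilon B_T$, where $\varepsilon$ has i.i.d. entries with mean zero, variance $\sigma^2$ and a finite fourth moment. The non-random matrices $A_n$ and $B_T$ have the form

$$A_n=U_A\operatorname{diag}(a_1,\dots,a_n),\qquad B_T=\operatorname{diag}(b_1,\dots,b_T)V_B.$$

Here $U_A$ and $V_B'$ are orthogonal matrices whose first $r$ columns are $U$ and $V$, respectively. The numbers $a_i,b_t\ge0$ satisfy $\sum a_i^2=n$, $\sum b_t^2=T$, and $a_i=b_i=1$ for $i\le r$.

**A3w** (i) The empirical distribution functions $G_A$ and $G_B$ of the eigenvalues of $A_nA_n'$ and $B_T'B_T$ converge to distribution functions $\mathcal G_A$ and $\mathcal G_B$ with bounded supports $[\underline x_A,\bar x_A]$ and $[\underline x_B,\bar x_B]$. (ii) $\mu_1(A_nA_n')\to\bar x_A$ and $\mu_1(B_T'B_T)\to\bar x_B$. (iii) In the interiors of their supports, $\mathcal G_A$ and $\mathcal G_B$ have densities bounded away from zero.

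We quote one result from random matrix theory. It is due to Onatski (2010), and builds on Zhang (2006) and Paul and Silverstein (2009).

**Fact** *Under A2w or A2w (nG), and A3w, the empirical distribution of the eigenvalues of $ee'/(\sigma^2T)$ converges weakly, in probability, to a non-random distribution $\mathcal G$ determined by $c$, $\mathcal G_A$ and $\mathcal G_B$. The upper endpoint $\bar x$ of the support of $\mathcal G$ is finite, and $\mu_1(ee'/(\sigma^2T))\xrightarrow{p}\bar x$.*

The Fact involves neither factors nor eigenvectors. For i.i.d. idiosyncratic terms, it is the Marchenko–Pastur law together with the theorem of Yin et al (1988). Assumption A3w (iii) enters our proofs only through it.

**Lemma 1** *Assume A1w, A2w or A2w (nG), and A3w, and set $\delta_j=0$ for $j>r$. There exist $\bar z\ge0$ and a continuous function $f$ on $[0,\infty)$, both determined by $c$, $\mathcal G_A$ and $\mathcal G_B$, such that*

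*(i) $f=\bar x$ on $[0,\bar z]$, and $f$ has a continuous positive derivative on $(\bar z,\infty)$;*

*(ii) $\mu_j\xrightarrow{p}\sigma^2f(\delta_j/\sigma^2)$ for every fixed $j\ge1$.*

The lemma is known from Onatski (2012, 2015). We prove it in the Appendix, so that our argument relies on neither paper. Property (ii) is how Onatski defines $f$. Hence our $f$ is his function, and $\bar\delta=\sigma^2\bar z$ is his detection threshold.

**Proposition 2** *Assume A1w, A2w or A2w (nG), and A3w. Suppose that $\delta_j\ne\bar\delta$ for all $j\le r$, and let $q$ be the number of $j\le r$ with $\delta_j>\bar\delta$. Then $L_p=L_p^{(1)}+o_{\mathrm P}(1/T)$, where*

$$L_p^{(1)}=\frac1n\sum_{j=1}^r\delta_{jn}+\frac1n\sum_{j=1}^p\mu_j-\frac2n\sum_{j=1}^{\min\{p,q\}}\delta_{jn}f'(\delta_{jn}/\sigma^2).$$

This is Onatski's Proposition 2, with his cases $p\le q$ and $p>q$ written as one formula.

To see why $f'$ appears, let $\Phi(h)$ be the sum of the $p$ largest eigenvalues of $(Y+hS)'(Y+hS)$. By Ky Fan's maximum principle, $\Phi(h)$ is the maximum of $\sum_{j\le p}\|(Y+hS)y_j\|^2$ over orthonormal $y_1,\dots,y_p$. Choosing $y_j=\hat v_j$ and dropping the non-negative $h^2$ term gives, for every real $h$,

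$$\Phi(h)\ge\Phi(0)+2h\sum_{j=1}^p\gamma_j. \tag{5}$$

So $2\sum_{j\le p}\gamma_j$ lies between the left and right difference quotients of $\Phi$ at zero. But $Y+hS$ is the same model with loadings $(1+h)\Lambda$, so Lemma 1 gives the limits of these quotients. No gap between sample eigenvalues is required, which is why the components with $j>q$ need no separate treatment.

## 3 Conclusion

The strong factors approximation follows from identity (4) and the singular vector equations. The weak factors approximation follows from inequality (5) and the eigenvalue limits. The shorter proofs also give slightly more: the strong factors remainder is $O_{\mathrm P}(T^{-3/2})$, and the weak factors proof does not use the distinctness of the $\delta_j$.

We have not revisited the applications of these approximations to loss estimation and model selection (Onatski's Propositions 3–5). Since (5) is deterministic, it should also be useful for other noise models whose eigenvalue limits are known.

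## 4 Appendix

Besides the Fact and Ky Fan's principle, we use three standard results of matrix analysis (see Horn and Johnson, 2013). They are the block inversion formula, Sylvester's law of inertia, and Weyl's inequality $s_{i+k-1}(M+N)\le s_i(M)+s_k(N)$ for singular values. We abbreviate "with probability approaching one" as w.p.a.1.

### 4.1 Proof of Proposition 1

The assumptions give $\theta_k^2/n=d_{kn}\to d_k$, $\|W\|=O_{\mathrm P}(1)$ and $U'WV=O_{\mathrm P}(n^{-1/2})$. Fix $j$, and write $s,\hat u,\hat v$ for $s_j,\hat u_j,\hat v_j$. With $\alpha=U'\hat u$ and $\beta=V'\hat v$, the singular vector equations are

$$s\hat u=U\Theta\beta+W\hat v,\qquad s\hat v=V\Theta\alpha+W'\hat u. \tag{6}$$

*Case $j>r$.* By Weyl's inequality, $s\le\|W\|$. Hence (6) shows that $\Theta\alpha$ and $\Theta\beta$ are $O_{\mathrm P}(1)$. In particular $\alpha=O_{\mathrm P}(n^{-1/2})$, and so

$$\gamma_j=s\,\alpha'\Theta\beta=O_{\mathrm P}(n^{-1/2}). \tag{7}$$

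*Case $j\le r$.* By Weyl's inequality, $s=\theta_j+O_{\mathrm P}(1)$. Projecting (6) off the columns of $U$ and $V$ gives

$$\hat u-U\alpha=s^{-1}(I-UU')W\hat v,\qquad \hat v-V\beta=s^{-1}(I-VV')W'\hat u. \tag{8}$$

Both vectors are $O_{\mathrm P}(n^{-1/2})$. Together with the bound on $U'WV$, this yields

$$U'W\hat v=O_{\mathrm P}(n^{-1/2}),\qquad V'W'\hat u=O_{\mathrm P}(n^{-1/2}). \tag{9}$$

Multiplying the equations in (6) by $U'$ and $V'$, we now get $s\alpha=\Theta\beta+O_{\mathrm P}(n^{-1/2})$ and $s\beta=\Theta\alpha+O_{\mathrm P}(n^{-1/2})$. Substituting each into the other,

$$(s^2I-\Theta^2)\alpha=O_{\mathrm P}(1),\qquad (s^2I-\Theta^2)\beta=O_{\mathrm P}(1).$$

For $k\ne j$, we have $(s^2-\theta_k^2)/n\xrightarrow{p}d_j-d_k\ne0$, so $\alpha_k$ and $\beta_k$ are $O_{\mathrm P}(1/n)$. Since $\hat u$ and $\hat v$ have unit length, it follows from (8) that

$$\hat u=\pm u_j+O_{\mathrm P}(n^{-1/2}),\qquad \hat v=\pm v_j+O_{\mathrm P}(n^{-1/2}).$$

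The signs play no role below.

We can now evaluate (4). First, $\|W\hat v\|^2=\|Wv_j\|^2+O_{\mathrm P}(n^{-1/2})$. Second, using $\|\beta\|^2=1-\|\hat v-V\beta\|^2$, then (8), and then (9),

$$\begin{aligned}\|S\hat v\|^2=\sum_{k=1}^r\theta_k^2\beta_k^2&=\theta_j^2\|\beta\|^2+O_{\mathrm P}(1/n)\\&=\theta_j^2-(\theta_j/s)^2\left(\|W'\hat u\|^2-\|V'W'\hat u\|^2\right)+O_{\mathrm P}(1/n)\\&=\theta_j^2-\|W'u_j\|^2+O_{\mathrm P}(n^{-1/2}).\end{aligned}$$

Therefore,

$$\mu_j-2\gamma_j=-\theta_j^2+\|Wv_j\|^2+\|W'u_j\|^2+O_{\mathrm P}(n^{-1/2}). \tag{10}$$

Insert (7) and (10) into (3) and divide by $n$. The proposition follows because, for $p\le r$,

$$\sum_{j=1}^p\left(\|Wv_j\|^2+\|W'u_j\|^2\right)=\operatorname{tr}[eP_{1:p}e'+e'Q_{1:p}e]/T.\qquad\square$$

### 4.2 An auxiliary lemma

In this subsection and the next, the assumptions of Lemma 1 are in force. We first put the model in diagonal form.

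Under A2w, the columns of $U$ and $V$ are eigenvectors of $A_nA_n'$ and $B_T'B_T$ with eigenvalue one. So there are singular value decompositions $A_n=U_A\operatorname{diag}(a_i)V_A$ and $B_T=U_B\operatorname{diag}(b_t)V_B$, with $U_A$, $V_B$, $a_i$ and $b_t$ as in A2w (nG). The matrix $V_A\varepsilon U_B$ again has i.i.d. $N(0,\sigma^2)$ entries. It is therefore enough to consider A2w (nG).

Dividing $X$ by $\sigma$, we may take $\sigma=1$. Replacing $X$ by $U_A'XV_B'$, which has the same singular values, we may also assume that

$$W_{it}=a_ib_t\varepsilon_{it}/\sqrt T$$

and that $U$ and $V$ are the first $r$ columns of $I_n$ and $I_T$.

For a distribution $G$ with bounded support in $[0,\infty)$, define

$$\psi_G(w)=\int\frac{\lambda w}{1-\lambda w}\,\mathrm dG(\lambda),\qquad 0\le w<1/\max\operatorname{supp}G.$$

Write $\psi,\psi_A,\psi_B$ for the functions that correspond to $\mathcal G,\mathcal G_A,\mathcal G_B$. By the trace normalizations and A3w (i), (ii), the distributions $\mathcal G_A$ and $\mathcal G_B$ have mean one. Hence $\bar x_A,\bar x_B\ge1$ and $\psi_A',\psi_B'\ge1$.

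Fix $x>\bar x$, put $s=\sqrt x$, and let

$$H=\begin{pmatrix}0&W\\W'&0\end{pmatrix},\qquad R=(sI-H)^{-1}.$$

By the Fact, $R$ exists and is positive definite w.p.a.1. Let $J$ consist of columns $1,\dots,r$ and $n+1,\dots,n+r$ of $I_{n+T}$.

**Lemma 2** *The equations*

$$\psi_A(w_A)=\psi(1/x),\qquad \psi_B(w_B)=c\,\psi(1/x) \tag{11}$$

*have unique solutions $w_A\in[0,1/\bar x_A)$ and $w_B\in[0,1/\bar x_B)$, and*

$$sJ'RJ\xrightarrow{p}\begin{pmatrix}(1-w_A)^{-1}I_r&0\\0&(1-w_B)^{-1}I_r\end{pmatrix}.$$

Up to sign, $w_A$ and $w_B$ are the functions that appear in Zhang's (2006) equations for $\mathcal G$ (see Couillet and Hachem, 2014, Proposition 1.1). Expressing them through $\mathcal G$, as in (11), spares us the analysis of that coupled system.

**Proof:** Choose $\rho$ with $\sqrt{\bar x}<\rho<s$, and put $\kappa=1-\rho^2/x$. The event $\Omega=\{\|H\|\le\rho\}$ holds w.p.a.1. Below, $C$ denotes constants that do not depend on $n$, $T$ or the matrix indices.

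On $\Omega$, we have $\|R\|\le C$. The diagonal blocks of $sR$ are $(I-WW'/x)^{-1}$ and $(I-W'W/x)^{-1}$, so that

$$1\le sR_{ii}\le1/\kappa\qquad\text{for all }i. \tag{12}$$

*Step 1: leaving out one index.* Fix $i\le n+T$. Let $H^{(i)}$ be $H$ without its $i$-th row and column, and let $R^{(i)}=(sI-H^{(i)})^{-1}$. Let $y$ be the $i$-th column of $H$ without its zero $i$-th entry. On $\Omega$, block inversion gives, for $k\ne i$,

$$\frac1{R_{ii}}=s-y'R^{(i)}y,\qquad R_{ki}=R_{ii}\,(R^{(i)}y)_k,\qquad R_{kk}-R^{(i)}_{kk}=\frac{R_{ki}^2}{R_{ii}}. \tag{13}$$

The entries of $y$ have mean zero and are independent of each other and of $H^{(i)}$. They satisfy $\tau_{ik}:=\mathbb Ey_k^2\le C/T$ and $\mathbb Ey_k^4\le C/T^2$.

The event $\{\|H^{(i)}\|\le\rho\}$ contains $\Omega$ and depends only on $H^{(i)}$. On this event $\|R^{(i)}\|\le C$, and conditionally on $H^{(i)}$:

- $(R^{(i)}y)_k$ has second moment at most $C/T$;
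- $y'R^{(i)}y$ has mean $\sum_{k\ne i}\tau_{ik}R^{(i)}_{kk}$ and variance at most $C\|R^{(i)}\|_F^2/T^2\le C/T$.

By (12) and the last identity in (13), replacing $R^{(i)}_{kk}$ by $R_{kk}$ changes this mean by at most $C\sum_kR_{ki}^2/T\le C/T$ on $\Omega$. The first two identities in (13) now show that, on $\Omega$,

$$\frac1{sR_{ii}}=1-\frac1s\sum_{k\ne i}\tau_{ik}R_{kk}+\xi_i, \tag{14}$$

where, uniformly in $i$ and $k\ne i$,

$$\mathbb E[\mathbf 1_\Omega\,\xi_i^2]\le C/T,\qquad \mathbb E[\mathbf 1_\Omega\,R_{ki}^2]\le C/T. \tag{15}$$

In particular, the off-diagonal entries of $J'RJ$ converge to zero in probability.

*Step 2: the diagonal entries.* For $i\le n$, equation (14) reads

$$\frac1{sR_{ii}}=1-a_i^2w_n+\xi_i,\qquad\text{where } w_n=\frac1{sT}\sum_{t=1}^Tb_t^2R_{n+t,n+t}\in[0,C]. \tag{16}$$

Apply this to an index $i$ that maximizes $a_i$. By (12), (15) and A3w (ii), we get $1-\bar x_Aw_n\ge\kappa-o_{\mathrm P}(1)$. So, w.p.a.1, $w_n$ lies in the interval $\mathcal I=[0,(1-\kappa/2)/\bar x_A]$.

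For large $n$, we have $1-a_i^2w\ge\kappa/3$ for all $i\le n$ and $w\in\mathcal I$. Hence (12) and (16) imply that, w.p.a.1,

$$\left|sR_{ii}-\frac1{1-a_i^2w_n}\right|\le C|\xi_i|\qquad\text{for all }i\le n. \tag{17}$$

Averaging over $i$ and using (15), we obtain

$$\frac1n\operatorname{tr}(I-WW'/x)^{-1}-1=\psi_{G_A}(w_n)+o_{\mathrm P}(1). \tag{18}$$

By the Fact, the left hand side converges in probability to $\psi(1/x)$. By A3w (i), (ii), $\psi_{G_A}\to\psi_A$ pointwise on $\mathcal I$. The convergence is uniform, because the functions are monotone and the limit is continuous. Thus $\psi_A(w_n)\xrightarrow{p}\psi(1/x)$.

It follows that $\psi(1/x)$ belongs to the compact set $\psi_A(\mathcal I)$. Since $\psi_A'\ge1$, the solution $w_A$ exists and is unique, and $w_n\xrightarrow{p}w_A$. For $i\le r$ we have $a_i=1$, so (17) gives $sR_{ii}\xrightarrow{p}(1-w_A)^{-1}$.

For the indices $i>n$, exchange the roles of rows and columns. The left hand side of (18) becomes $T^{-1}\operatorname{tr}(I-W'W/x)^{-1}-1$. This is $n/T$ times its former value, because $WW'$ and $W'W$ have the same non-zero eigenvalues. Its limit is therefore $c\,\psi(1/x)$, and the rest of the argument is unchanged. $\square$

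### 4.3 Proof of Lemma 1

By (11) and the inverse function theorem, $w_A(x)$ and $w_B(x)$ are continuously differentiable and non-increasing on $x>\bar x$. Their values lie in $[0,1)$. Therefore,

$$g(x)=x\,(1-w_A(x))(1-w_B(x))$$

is positive, has a continuous positive derivative, and tends to infinity with $x$. Put $\bar z=\lim_{x\downarrow\bar x}g(x)$. Define $f=\bar x$ on $[0,\bar z]$ and $f=g^{-1}$ on $(\bar z,\infty)$. This proves (i).

For (ii), fix $x>\bar x$ and let $N(x)$ be the number of $\mu_j$ that exceed $x$. We have

$$\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}=H+JMJ',\qquad\text{where } M=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}.$$

The positive eigenvalues of this matrix are the positive singular values of $Y$. So $N(x)$ is the number of negative eigenvalues of $sI-H-JMJ'$.

When $R$ is positive definite, the latter matrix is congruent to $I-R^{1/2}JMJ'R^{1/2}$. By Sylvester's law, $N(x)$ then equals the number of eigenvalues of $R^{1/2}JMJ'R^{1/2}$ that exceed one. With $K=J'RJ$, this matrix has the same non-zero eigenvalues as the symmetric $2r\times2r$ matrix $K^{1/2}MK^{1/2}$.

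By Lemma 2, the eigenvalues of $K^{1/2}MK^{1/2}$ converge in probability to $\pm\sqrt{\delta_k/g(x)}$, $k\le r$. Hence, for each $x>\bar x$ different from $f(\delta_1),\dots,f(\delta_r)$, w.p.a.1,

$$N(x)=\#\{k\le r:\delta_k>g(x)\}=\#\{k\le r:f(\delta_k)>x\}.$$

Taking $x$ just above $f(\delta_j)$ shows that $\mu_j\le f(\delta_j)+o_{\mathrm P}(1)$. If $f(\delta_j)>\bar x$, taking $x$ just below $f(\delta_j)$ gives the matching lower bound.

If $f(\delta_j)=\bar x$, we use Weyl's inequality, which gives $\mu_j\ge\mu_{j+r}(WW')$. The right hand side converges in probability to $\bar x$ by the Fact, since $\mathcal G$ puts positive mass on every neighborhood of $\bar x$. $\square$

### 4.4 Proof of Proposition 2

For fixed $h>-1$, the model with loadings $(1+h)\Lambda$ satisfies the assumptions of Lemma 1, with $(1+h)^2\delta_j$ in place of $\delta_j$. Therefore,

$$\Phi(h)\xrightarrow{p}\varphi(h):=\sigma^2\sum_{j=1}^pf\left((1+h)^2\delta_j/\sigma^2\right).$$

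The terms with $j>q$ are constant near $h=0$, because either $\delta_j<\bar\delta$ or $\delta_j=0$. The other terms are differentiable at zero, so

$$\varphi'(0)=2\sum_{j=1}^{\min\{p,q\}}\delta_jf'(\delta_j/\sigma^2).$$

For $0<h<1$, inequality (5) at $-h$ and at $h$ gives

$$\frac{\Phi(0)-\Phi(-h)}h\le2\sum_{j=1}^p\gamma_j\le\frac{\Phi(h)-\Phi(0)}h .$$

The two bounds converge in probability to the corresponding difference quotients of $\varphi$. These are arbitrarily close to $\varphi'(0)$ when $h$ is small. Hence $2\sum_{j\le p}\gamma_j\xrightarrow{p}\varphi'(0)$.

Since $\delta_{jn}\to\delta_j$ and $f'$ is continuous on $(\bar z,\infty)$, we conclude that

$$\sum_{j=1}^p\gamma_j=\sum_{j=1}^{\min\{p,q\}}\delta_{jn}f'(\delta_{jn}/\sigma^2)+o_{\mathrm P}(1).$$

Substituting this into (3), where $\theta_k^2=\delta_{kn}$, and dividing by $n$ completes the proof. $\square$
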